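# The Price of Robustness in Universal Data Compression for Families with Controlled Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract—** Takeuchi and Barron found that, for smooth parametric families of codes, letting the source leave the family does not change the asymptotic minimax redundancy. We determine how far this phenomenon extends. We treat arbitrary families of i.i.d. codes under one condition on likelihood ratios. It holds for densities bounded away from zero and infinity, and for Gaussian regression with uniformly bounded regression functions. Fix $b>1$ and take as sources the densities that are at most $b$ times some member of the family. Then the minimax relative redundancy is asymptotically equivalent to the ordinary minimax redundancy $\rho_n$ if and only if $\rho_{2n}/\rho_n\to1$. For these sources, or any larger class, growth $\rho_n\asymp n^\alpha$ forces a relative excess of at least $e^{-O(1/\alpha)}$ for infinitely many $n$, and a bounded additive excess forces $\rho_n\le\exp(O(\sqrt{\log n}))$. Both bounds are sharp up to the constants in the exponents.

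**Keywords—** universal coding, relative redundancy, misspecification, nonparametric families, slow variation

## 1 Introduction

Relative redundancy compares a code with the best member of a family $C$ when the data come from a source that need not belong to $C$. Takeuchi and Barron [17] introduced it. For smooth parametric families and sources obeying a moment condition, they outlined a proof that its minimax value equals the ordinary minimax redundancy up to $o(1)$. In this sense robustness is free. We ask which families have this property.

Feder and Polyanskiy [6] proved the same equality for compact Gaussian location families against all i.i.d. sources. They also showed that, when the sources have sublinear capacity, only those close to $C$ matter. Painsky and Feder [13] and Vituri and Feder [18] developed the description of the minimax value as a penalized capacity. Both [6] and [18] suggest that this value generally stays close to the ordinary redundancy.

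For nonparametric families, the general results concern orders of growth. Redundancy is governed by metric entropy [7, 19], and regret can be bounded by chaining [3, 12]. For Gaussian models both are known up to constant factors [11]. Under square loss, the misspecified and well-specified rates agree when the entropy exponent is below two [14]. Bounds up to constant factors cannot decide whether robustness is free.

We compare the two minimax values directly, without evaluating either. Write $\rho_n$ for the minimax redundancy and $R_n$ for the minimax relative redundancy. Suppose that $C$ satisfies the likelihood ratio condition of Section 3, and that the sources are the densities at most $b$ times some member of $C$, with $b>1$ fixed. We prove that there are constants $K$ and $L$ such that

$$
\frac{\rho_{(1+\epsilon)n}}{1+K\epsilon/\log(1/\epsilon)}\ \le\ R_n\ \le\ \sum_{j\ge1}2^{-j}\rho_{4^jLn}
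$$

whenever $\epsilon$ is small and $\epsilon n$ is a positive integer. No smoothness, convexity or finite dimension is assumed. The denominator on the left is $1+o(\epsilon)$, and the weights on the right sum to one. Thus misspecification acts like multiplying the sample size by a factor larger than one.

It follows that $R_n\sim\rho_n$ exactly when $\rho_n$ is slowly varying, as $(d/2)\log n$ is. The equivalence fails for every family in our scope whose redundancy grows like a positive power of $n$, including the usual Hölder and Sobolev balls of densities bounded above and below. Moreover, the fastest growth compatible with agreement up to $o(1)$ is $\exp(\Theta(\sqrt{\log n}))$.

The lower bound is the main new step. It also holds against all i.i.d. sources. Its proof builds a difficult source by deleting, from a source in $C$, a small fraction of letters that carry almost no information.

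## 2 Relative Redundancy

Densities are taken with respect to a $\sigma$-finite measure $\nu$ on a measurable space $\mathcal X$. A code is a probability density $q$ on $\mathcal X^n$, and logarithms are natural. Let $C$ be a family of densities on $\mathcal X$ containing at least two different distributions, and put $p(x^n)=\prod_t p(x_t)$. Let $\mathcal P$ be the class of all i.i.d. sources. For $S\subset\mathcal P$, define

$$
R_n(S,C)=\inf_q\ \sup_{r\in S}\ \sup_{p\in C}\ E_r\log\frac{p(X^n)}{q(X^n)},
$$

where an undefined expectation counts as $+\infty$. We abbreviate

$$
R_n=R_n(S,C),\qquad \rho_n=R_n(C,C).
$$

The sequence $\rho_n$ is positive and nondecreasing, and $R_n\ge\rho_n$ when $S\supset C$. For a compact regular $d$-dimensional family with Fisher information $J$, it is known [4] that

$$
\rho_n=\frac d2\log\frac n{2\pi e}+\log\int\sqrt{\det J(\theta)}\,d\theta+o(1).
$$

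Let $D$ be the Kullback–Leibler divergence, $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\chi^2(f\|g)=\int(f-g)^2/g$. Then $h^2\le D\le\chi^2$ and $h^2\le2$.

Let $\theta$ be a random index with a finitely supported prior. If $X_1,X_2,\dots$ are i.i.d. with density $r=r_\theta$ given $\theta$, write $I_m(r)=I(\theta;X^m)$. We use three standard facts.

**(F1)** $I_m(r)$ is nondecreasing and concave in $m$, and $I_{m+1}(r)-I_m(r)=E\,D(r\|\hat r)$ with $\hat r=E[r\mid X^m]$.

**(F2)** Suppose that, given $\theta$, the variable $Y$ has density $\psi_\theta$ and is independent of data $Z$. Then $I(\theta;Y\mid Z)$ is the minimum of $E\,D(\psi_\theta\|q_Z)$ over densities $q_Z$ depending on $Z$. In particular, more such data can only decrease it.

**(F3)** Let $U$ be a square integrable random vector in a Hilbert space, and let $U^*$ be a conditionally independent copy given $Z$. For every function $v$ of $Z$,

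$$
\tfrac12E|U-U^*|^2=E\,|U-E[U\mid Z]|^2\le E|U-v(Z)|^2 .
$$

## 3 Minimax Value

We first state the assumptions on the codes and on the sources.

**Condition 1** *There are measurable functions $0<\underline p\le\overline p$ and a constant $A\ge1$ such that $\int\overline p^{\,2}/\underline p<\infty$ and, for all $p,p'\in C$,*

$$
\underline p\le p\le\overline p,\qquad \|p-p'\|^2\le A\,h^2(p,p'),\qquad\text{where }\ \|f\|^2=\int f^2\,\overline p/\underline p^{\,2}.
$$

Two kinds of examples satisfy it.

- If $C$ has envelopes with $\overline p\le M\underline p$, the condition holds with $A=4M^2$.
- Let $x=(u,y)$, let $\nu$ be the product of a probability $\mu$ and Lebesgue measure on $\mathbb R^d$, and let $\gamma$ be the standard normal density. Take $p_f(x)=\gamma(y-f(u))$, with $f$ in any class of functions satisfying $|f|\le M$. Use $\overline p=\gamma(y)e^{M|y|}$ and $\underline p=\gamma(y)e^{-M|y|-M^2/2}$. The condition follows from $|p_f-p_g|\le|f-g|(|y|+M)\overline p$ and $h^2(p_f,p_g)=2\int(1-e^{-|f-g|^2/8})d\mu$.

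The norm is chosen so that, for densities $f,g\ge\underline p$,

$$
\chi^2(f\|g)\le\|f-g\|^2,\qquad \int\overline p\,\log^2(f/g)\le\|f-g\|^2. \tag{1}
$$

The i.i.d. code proportional to $\overline p$ shows that $R_n\le n\log\int\overline p<\infty$ for every $S$.

**Condition 2**

*(a) For some $b>1$, the class $S$ contains every density $r$ such that $r\le bp$ for some $p\in C$.*

*(b) For some $B\ge1$, every source in $S$ has a density $r\le B\overline p$.*

The class consisting exactly of the densities described in (a) satisfies both parts. The class $\mathcal P$ satisfies (a).

**Theorem 1** *Assume Conditions 1 and 2(a). Let $n,k$ be positive integers with $\epsilon=k/n\le\epsilon_0:=\min\{(100A)^{-2},\,b-1\}$. Then*

$$
\rho_{n+k}\le\Big(1+\frac{204A\,\epsilon}{\log(1/\epsilon)}\Big)R_n .
$$

**Theorem 2** *Assume Conditions 1 and 2(b), and put $L=\lceil1536AB\rceil$. For every $n$,*

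$$
R_n\le\sum_{j\ge1}2^{-j}\rho_{4^jLn}.
$$

These two inequalities give the characterization.

**Theorem 3** *Assume Conditions 1 and 2(a). There is a constant $\kappa$, depending only on $A$ and $b$, for which the following hold.*

*(i) If $R_n/\rho_n\to1$, then $\rho_{2n}/\rho_n\to1$. If Condition 2(b) also holds, the converse is true.*

*(ii) If $\limsup\log\rho_n/\log n\ge\alpha>0$, then $\limsup R_n/\rho_n\ge1+e^{-\kappa/\alpha}$. If $\rho_n$ is regularly varying with index $\alpha$, the same bound holds for $\liminf R_n/\rho_n$.*

*(iii) If $R_n-\rho_n$ is bounded, then $\rho_n\le\exp(\kappa\sqrt{\log n})$ for all large $n$.*

*(iv) If Condition 2(b) also holds and $\rho_{2n}-\rho_n$ is bounded, then $R_n-\rho_n$ is bounded.*

Parts (ii) and (iii) cannot be improved except in the value of $\kappa$, even against all i.i.d. sources.

**Theorem 4** *There are families of densities with values in $[1/2,2]$, relative to a probability $\nu$, as follows.*

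*(i) One family has $R_n(\mathcal P,C)-\rho_n\to0$ and $\rho_n\ge\exp(\frac17\sqrt{\log n})$ for all large $n$.*

*(ii) For each sufficiently small $\alpha>0$, one family has $\rho_n\asymp n^\alpha$ and $\limsup R_n(\mathcal P,C)/\rho_n\le1+e^{-1/(24\alpha)}$.*

We need the penalized capacity formula of [6, 13]. For completeness we prove it in our setting, by Kemperman's argument [8].

**Lemma 1** *Let $\pi$ be a finitely supported prior on pairs $(r_\theta,p_\theta)\in S\times C$ with $D(r_\theta\|p_\theta)<\infty$. Put*

$$
V(\pi)=I_n(r)-nE\,D(r\|p).
$$

*Then $V(\pi)\le R_n$. Under Conditions 1 and 2(b), $\sup_\pi V(\pi)=R_n$. In particular, under Condition 1, $\rho_n$ is the supremum of $I_n(p)$ over finitely supported priors on $C$.*

*Proof.* For a code $q$, the average of $E_r\log(p(X^n)/q(X^n))$ over $\pi$ is $V(\pi)+D(M_\pi\|q)$, where $M_\pi=E\,r^n$. This proves the inequality.

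Under the two conditions, $D(r\|p)$ is finite on $S\times C$ and $V^*=\sup V$ is finite. For $M=(1-t)M_\pi+tM_{\pi'}$ we have

$$
V((1-t)\pi+t\pi')=(1-t)\big[V(\pi)+D(M_\pi\|M)\big]+t\big[V(\pi')+D(M_{\pi'}\|M)\big].
$$

Choose $\pi_j$ with $V(\pi_j)\to V^*$. The identity with $t=1/2$ and Pinsker's inequality show that $M_{\pi_j}$ is Cauchy in $L^1$. Call its limit $q$.

Now apply the identity to $\pi_j$ and the point mass at any pair $(r,p)$. Letting $j\to\infty$ and using lower semicontinuity of $D$ gives

$$
D(r^n\|(1-t)q+tr^n)-nD(r\|p)\le V^*.
$$

Letting $t\to0$ shows that $q$ attains $V^*$. ∎

### Proof of Theorem 1

Fix a finitely supported prior on $C$ and write $p=p_\theta$. We remove $k$ letters from a sample of size $n+k$, one at a time. The density of each removed letter will be close to the expectation of an estimator based on a much smaller sample. It can then be predicted accurately by averaging over blocks. This is related to the classical fact that slow estimation rates force bias [5, 10].

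Put

$$
T=\epsilon^{-1/2}\ge100A,\qquad \eta=\frac{R_n}{n\log T}.
$$

Note that $n\ge T^2$.

*Step 1: the sources.* For $N=n+k,\dots,n+1$, in this order, we shall construct densities $\psi_N$ depending on $\theta$ such that

$$
\psi_N\le2Tp,\qquad E\chi^2(\psi_N\|p)\le40AT\eta. \tag{2}
$$

For $n\le N\le n+k$, once the $\psi_i$ with $i>N$ are available, define

$$
r_N=\frac1N\Big((n+k)p-\sum_{i>N}\psi_i\Big)=p+\frac1N\sum_{i>N}(p-\psi_i).
$$

Thus $r_{n+k}=p$. Since $2Tk\le n$, each $r_N$ is a positive density. Also $r_N\le(1+\epsilon)p$, so $r_N\in S$. Minkowski's inequality and Lemma 1 give

$$
E\chi^2(r_N\|p)\le40AT\epsilon^2\eta\le\epsilon\eta,\qquad I_n(r_N)\le R_n+k\eta\le2R_n. \tag{3}
$$

*Step 2: a block length with small risk.* Fix $N>n$ and write $r=r_N$. The sum of $1/m$ over the integers in $[n/T,n/4]$ is at least $\log(T/8)\ge\frac12\log T$. Over the same range, the increments $I_m(r)-I_{m-1}(r)$ sum to at most $2R_n$. Hence some $m$ in this range satisfies

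$$
I_{m+1}(r)-I_m(r)\le I_m(r)-I_{m-1}(r)\le4n\eta/m.
$$

Draw $X^m$ from $r$. Put $\hat p=E[p\mid X^m]$ and $\hat r=E[r\mid X^m]$, and let $p^*$ be a posterior copy of $p$. Apply (F3) first in the norm $\|\cdot\|$, after subtracting a fixed member of $C$, and then to $\sqrt p\in L^2(\nu)$. Together with (F1) and (3), this gives

$$
\begin{aligned}
Q:=E\|p-\hat p\|^2&=\tfrac12E\|p-p^*\|^2\le\tfrac A2E\,h^2(p,p^*)\le A\,E\,h^2(p,\hat r)\\
&\le2A\big(E\,h^2(p,r)+E\,h^2(r,\hat r)\big)\le10An\eta/m.
\end{aligned} \tag{4}
$$

Let $\phi=E[\hat p\mid\theta]$. Both $\hat p$ and $\phi$ lie in the convex hull of $C$. In particular $\|\phi-p\|^2\le2A$. Moreover,

$$
Q=E\|\phi-p\|^2+E\|\hat p-\phi\|^2. \tag{5}
$$

*Step 3: the density of the removed letter.* Put

$$
\tau=\int(\phi-Tp)_+,\qquad \psi=\psi_N=\frac{\min(\phi,Tp)}{1-\tau}.
$$

Use the inequality $(y-v)_+\le y^2/(4v)$, valid for $v>0$, with $y=\phi/p-1$ and $v=T-1$. By (1),

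$$
\tau\le\frac{\|\phi-p\|^2}{2T}\le\frac12.
$$

Hence $\psi\le2Tp$. Truncation does not increase variance, so

$$
\chi^2(\psi\|p)=\operatorname{Var}_p(\psi/p)\le4\operatorname{Var}_p(\phi/p)\le4\|\phi-p\|^2.
$$

By (4), (5) and $n/m\le T$, this proves (2). Thus (3) also holds for $r'=r_{N-1}$. Since $\psi\le\phi/(1-\tau)$, we further have

$$
E\,D(\psi\|\phi)\le E[-\log(1-\tau)]\le2E\tau\le Q/T. \tag{6}
$$

*Step 4: the removed letter carries little information.* By construction,

$$
r=\Big(1-\frac1N\Big)r'+\frac1N\psi. \tag{7}
$$

Given $\theta$, draw $Y$ from $\psi$ and $X'_1,X'_2,\dots$ from $r'$, independently. Put $J_i=I(\theta;Y\mid X'^{\,i})$ and $l=\lfloor n/2\rfloor$.

The first $l$ letters contain $s=\lfloor l/m\rfloor\ge n/(4m)$ disjoint blocks of length $m$. Apply the function $\hat p$ to each block, and let $\tilde p$ be the average. If the letters were drawn from $r$, then (5) would give $E\|\tilde p-\phi\|^2\le Q/s$. By (7), the likelihood ratio of $l$ letters from $r'$ to $l$ letters from $r$ is at most $(1+1/n)^{n/2}<2$. Therefore, under $r'$,

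$$
E\|\tilde p-\phi\|^2\le2Q/s.
$$

The variational inequality $\int\psi g\le D(\psi\|\phi)+\log\int\phi e^g$, with $g=\log(\phi/\tilde p)$, yields

$$
D(\psi\|\tilde p)\le2D(\psi\|\phi)+\chi^2(\phi\|\tilde p).
$$

Using (F2), (1), (6), the bound $1/T\le m/n$ and (4), we obtain

$$
J_l\le\frac{2Q}T+\frac{2Q}s\le\frac{10mQ}n\le100A\eta. \tag{8}
$$

For $i\ge l$ we have $J_i\le J_l$. For every $i$ we have

$$
J_i\le I(\theta;Y)\le I_l(r')+J_l\le2R_n+J_l.
$$

*Step 5: summing the losses.* Generate $N$ letters from the mixture (7), and reveal which component produced each one. The labels are independent of $\theta$. The number $U$ of letters from $\psi$ is binomial, with $EU=1$ and $EU^3\le5$. Data processing, the chain rule, (F1) and (F2) give

$$
\begin{aligned}
I_N(r_N)&\le E\,I_{N-U}(r')+E[UJ_{N-U}]\\
&\le I_{N-1}(r')+J_l+2R_n\,E[U\mathbf 1\{U>n/2\}]\\
&\le I_{N-1}(r_{N-1})+100A\eta+40R_n/n^2.
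\end{aligned}
$$

The last term is at most $\eta$, because $n\ge T^2\ge40\log T$. Summing over $N$ and using (3),

$$
I_{n+k}(p)\le I_n(r_n)+101Ak\eta\le R_n+102Ak\eta=\Big(1+\frac{204A\epsilon}{\log(1/\epsilon)}\Big)R_n.
$$

Taking the supremum over the prior completes the proof. ∎

### Proof of Theorem 2

We bound $V(\pi)$ for a prior as in Lemma 1. We use chaining of mutual information [2] along random approximations, in the spirit of [9, 20]. The approximations are built from a functional of Haussler and Opper [7]. This choice is what makes the final weights sum to one.

*Step 1: the approximations.* Write $h^2(\theta,\xi)$ for $h^2(p_\theta,p_\xi)$, and put

$$
Z_t(\theta)=\sum_\xi\pi(\xi)e^{-th^2(\theta,\xi)},\qquad \Lambda(t)=-E\log Z_t(\theta).
$$

The function $\Lambda$ is nondecreasing, concave, and bounded by the entropy of $\pi$. The inequality of [7] gives

$$
\Lambda(N/2)\le I_N(p)\le\rho_N. \tag{9}
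$$

To see the first bound, replace the posterior in $I_N(p)$ by the distribution proportional to $\pi(\xi)\sqrt{p_\xi(X^N)}$. This gives

$$
I_N(p)\ge-E\log\sum_\xi\pi(\xi)\sqrt{p_\xi(X^N)/p_\theta(X^N)}.
$$

Now apply Jensen's inequality given $\theta$, and use $(1-h^2/2)^N\le e^{-Nh^2/2}$.

For $j\ge0$, let $t_j=4^jLn/2$. Given $\theta$, draw $X^n$ from $r_\theta$. Independently, draw $\xi_0,\xi_1,\dots$ from the distributions

$$
P_j(\xi\mid\theta)=\pi(\xi)e^{-t_jh^2(\theta,\xi)}/Z_{t_j}(\theta).
$$

Put

$$
d_j=E\,h^2(\theta,\xi_j)=\Lambda'(t_j),\qquad G_j=\Lambda(t_j)-I(\theta;\xi_0).
$$

Then $d_j$ decreases to zero and $G_j$ is nondecreasing. Also

$$
I(\theta;\xi_j)\le E\,D(P_j(\cdot\mid\theta)\|\pi)=\Lambda(t_j)-t_jd_j. \tag{10}
$$

In particular $G_0\ge t_0d_0$. Concavity gives $G_j-G_0\ge(t_j-t_0)d_j$, and hence

$$
t_jd_j\le G_j. \tag{11}
$$

For $j\ge1$, draw $\theta^*$ from the posterior of $\theta$ given $\xi_j$, conditionally independently of everything else. By (F3), $E\,h^2(\theta,\theta^*)\le2d_j$. Jensen's inequality gives the first bound below. The normalizing factors then cancel in expectation, because $\theta^*$ has law $\pi$:

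$$
\begin{aligned}
I(\theta;\xi_0\mid\xi_j)&\le E\log\frac{P_0(\xi_0\mid\theta)}{P_0(\xi_0\mid\theta^*)}
=t_0E\big[h^2(\theta^*,\xi_0)-h^2(\theta,\xi_0)\big]\\
&\le t_0(4d_j+d_0)\le5G_0.
\end{aligned}
$$

Combining this with (10),

$$
I(\theta;\xi_j\mid\xi_0)=I(\theta;\xi_j)+I(\theta;\xi_0\mid\xi_j)-I(\theta;\xi_0)\le6G_j. \tag{12}
$$

*Step 2: decomposition of $V(\pi)$.* Let $f_i=E[r_\theta\mid\xi_0,X^{i-1}]$ for $1\le i\le n$. Since $V(\pi)=E\log(p_\theta(X^n)/M_\pi(X^n))$,

$$
V(\pi)=I(\xi_0;X^n)+\sum_{i=1}^nE\int r_\theta\log\frac{p_\theta}{f_i}.
$$

The function $\log(p_{\xi_0}/f_i)$ is determined by $(\xi_0,X^{i-1})$. Its integrals against $r_\theta$ and against $f_i$ therefore have the same expectation. Consequently

$$
E\int r_\theta\log\frac{p_\theta}{f_i}=E\int(r_\theta-f_i)\log\frac{p_\theta}{p_{\xi_0}}-E\,D(f_i\|p_\theta).
$$

Put $g_j=\log(p_{\xi_j}/p_{\xi_{j-1}})$. By (1), $E\int\overline p\log^2(p_\theta/p_{\xi_j})\le Ad_j\to0$. Since $r_\theta,f_i\le B\overline p$, we may expand $\log(p_\theta/p_{\xi_0})$ as $\sum_{j\ge1}g_j$. Thus

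$$
V(\pi)\le I(\theta;\xi_0)+\sum_{j\ge1}\sum_{i=1}^nE\int(r_\theta-f_i)g_j. \tag{13}
$$

*Step 3: the links.* In the $j$th term, we may replace $r_\theta$ by

$$
f_{ij}=E[r_\theta\mid\xi_0,\xi_{j-1},\xi_j,X^{i-1}]\le B\overline p.
$$

The Cauchy–Schwarz inequality, (1) and Condition 1 give

$$
\Big|\int(f_{ij}-f_i)g_j\Big|\le h(f_{ij},f_i)\Big(4B\int\overline p\,g_j^2\Big)^{1/2}\le2\sqrt{AB}\;h(f_{ij},f_i)\,h(\xi_j,\xi_{j-1}).
$$

We have $E\,h^2(\xi_j,\xi_{j-1})\le4d_{j-1}$. By the chain rule, conditional independence given $\theta$, and (12),

$$
\sum_iE\,h^2(f_{ij},f_i)\le I(\xi_{j-1},\xi_j;X^n\mid\xi_0)\le I(\xi_{j-1},\xi_j;\theta\mid\xi_0)\le12G_j.
$$

By Cauchy–Schwarz again and (11), the $j$th term in (13) is at most

$$
\sqrt{192AB\,n\,d_{j-1}G_j}\le\sqrt{192ABn/t_{j-1}}\;G_j\le2^{-j}G_j.
$$

The term $I(\theta;\xi_0)$ now cancels, leaving $V(\pi)\le\sum_{j\ge1}2^{-j}\Lambda(t_j)$. Apply (9) and Lemma 1. ∎

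### Proof of Theorem 3

Put $K=204A$ and $\delta_n=R_n/\rho_n-1\ge0$. For $\epsilon\le\epsilon_0$ and $n\ge4/\epsilon$, let $n'=n+\lfloor\epsilon n\rfloor$. Then $\log(n'/n)\ge\epsilon/2$. Since $\epsilon/\log(1/\epsilon)$ is increasing, Theorem 1 gives

$$
\frac{\log\rho_{n'}-\log\rho_n}{\log n'-\log n}\le\frac{2\delta_n}\epsilon+\frac{2K}{\log(1/\epsilon)}. \tag{14}
$$

We iterate $n\mapsto n'$ and use monotonicity of $\rho_n$ between successive iterates.

(i) Suppose $\delta_n\to0$. Iterate from $n$ until $2n$ is passed, which happens before $4n$. This gives

$$
\limsup\log(\rho_{2n}/\rho_n)\le\frac{2K\log4}{\log(1/\epsilon)}.
$$

Let $\epsilon\to0$.

Conversely, suppose $\rho_{2n}/\rho_n\to1$. Then $\rho_{4^jLn}/\rho_n\to1$ for each $j$. For all large $n$ we have $\rho_{2n}\le2^{1/4}\rho_n$, so these ratios are at most $(2L)^{1/4}2^{j/2}$. Theorem 2 and dominated convergence give $R_n/\rho_n\to1$.

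(ii) Here $\alpha\le1$, because $\rho_n=O(n)$. Take $\epsilon=\min\{\epsilon_0,e^{-4K/\alpha}\}$, so that the last term of (14) is at most $\alpha/2$.

If $\limsup\delta_n<\alpha\epsilon/4$, the left side of (14) is eventually below some $\alpha'<\alpha$. Then $\rho_n=O(n^{\alpha'})$, a contradiction. Under regular variation, the left side of (14) tends to $\alpha$, so $\liminf\delta_n\ge\alpha\epsilon/4$. Finally, $\alpha\epsilon/4\ge e^{-\kappa/\alpha}$ for a suitable $\kappa$.

(iii) We may assume $\rho_n\to\infty$. Take $\epsilon=\rho_n^{-1/2}$, which is admissible for large $n$ because $\rho_n=O(n)$. Since $\delta_n=O(1/\rho_n)$, the right side of (14) is eventually at most $5K/\log\rho_n$. In particular $\log\rho_{n'}\le2\log\rho_n$ for large $n$. Therefore

$$
(\log\rho_{n'})^2-(\log\rho_n)^2\le15K(\log n'-\log n).
$$

Summation gives $(\log\rho_n)^2\le15K\log n+O(1)$.

(iv) If $\rho_{2n}-\rho_n\le\Delta$ for all $n$, then $\rho_{4^jLn}-\rho_n\le(2j+\lceil\log_2L\rceil)\Delta$. Theorem 2 gives $R_n-\rho_n\le(4+\lceil\log_2L\rceil)\Delta$. ∎

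### Proof of Theorem 4

We take a union of cubes of increasing dimension and rapidly decreasing size. Each cube becomes the main contributor to the redundancy only when its sides are already long compared with $n^{-1/2}$. We begin with one coordinate.

**Lemma 2** *Consider the densities $1+\theta x$, $|\theta|\le\ell\le1/4$, relative to the uniform distribution on $\{-1,1\}$. Put $a=\ell\sqrt n$ and $z=\log(2a/\sqrt{2\pi e})$.*

*(a) The uniform prior gives $I(\theta;X^n)\ge z$.*

*(b) The Shtarkov integral $\int\sup_\theta p_\theta(x^n)$ is at most $1+7e^z$.*

*(c) If $a\ge4$, some code has relative redundancy at most $z+c(e^{-z/2}+\ell^2)$ against every i.i.d. source, where $c$ is an absolute constant.*

*Proof.* Let $\bar X$ be the sample mean.

(a) The prior has differential entropy $\log(2\ell)$. Since $E(\theta-\bar X)^2\le1/n$, the conditional differential entropy is at most $\frac12\log(2\pi e/n)$.

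(b) Use $\sup_\theta p_\theta\le p_0+\int_{-\ell}^{\ell}|\partial_\theta p_\theta|\,d\theta$. The Fisher information of $n$ letters is $n/(1-\theta^2)$, so the integral is at most $1+3a\le1+7e^z$.

(c) Note that $n\ge256$. Put $\ell'=\ell(1+a^{-1/2})$. Let the code give each possible value $y$ of $\bar X$ the probability $e^{-\sqrt n(|y|-\ell')_+}/Z$, and be uniform given $\bar X$. These values are spaced by $2/n$, so

$$
Z\le n\ell'+\sqrt n+1\le n\ell(1+3a^{-1/2}).
$$

For a source with mean $\mu$, put $u=\sqrt n(|\mu|-\ell)_+$, and let $H$ be the entropy of $\bar X$. By Pinsker's inequality, the relative redundancy is at most

$$
\log Z-H+\sqrt n\,E(|\bar X|-\ell')_+-u^2/2.
$$

The third term is at most

$$
E\big(u+\sqrt n|\bar X-\mu|-\sqrt a\big)_+\le\frac{u^2+1}{2\sqrt a},
$$

again by $(y-v)_+\le y^2/(4v)$. Hence the relative redundancy is at most

$$
z+4a^{-1/2}+\Big[\frac12\log\frac{2\pi en}4-H-\frac{u^2}4\Big].
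$$

If $|\mu|>1/2$, the bracket is negative, since $u^2/4\ge n/64$ and $n\ge256$. For $|\mu|\le1/2$, the binomial entropy satisfies

$$
H=\frac12\log\frac{2\pi en(1-\mu^2)}4+O(1/n)
$$

uniformly in $\mu$ (see [1]). Also $-\frac12\log(1-\mu^2)\le\mu^2\le2\ell^2+2u^2/n$. The bracket is then at most $2\ell^2+O(1/n)$. Finally $1/n\le a^{-1/2}\le e^{-z/2}$. ∎

*The family.* Let $\nu$ be the uniform product distribution on $\{-1,1\}^{\mathbb N}$. Take a nondecreasing sequence $(g_i)_{i\ge0}$ with $g_0\ge20$ and $g_{i+1}\le2g_i$. For $i\ge1$, put $\ell_i=\exp(-g_0-\dots-g_{i-1})$, and choose disjoint blocks $\mathcal J_i$ of $2^i$ coordinates. Define

$$
C=\bigcup_{i\ge1}C_i,\qquad C_i=\Big\{\prod_{j\in\mathcal J_i}(1+\theta_jx_j):\ |\theta_j|\le\ell_i\Big\}.
$$

All these densities lie in $[1/2,2]$, because $2^i\ell_i\le1/2$.

For large $n$, put

$$
z_i=\log\frac{2\ell_i\sqrt n}{\sqrt{2\pi e}},\qquad \Phi_i=2^iz_i,\qquad m=\max\{i:z_i\ge g_i/4\}.
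$$

Then $z_{i+1}=z_i-g_i$, and $m\to\infty$ with $n$. Lemma 2(a) gives

$$
\rho_n\ge\max_{i\le m}\Phi_i\ge5\cdot2^m. \tag{15}
$$

*A code.* For $i\le m$, use the code of Lemma 2(c) in each coordinate of $\mathcal J_i$, and the uniform code elsewhere. Under any i.i.d. source, each coordinate is an i.i.d. binary sequence. The relative redundancy with respect to $C_i$ is therefore at most $\Phi_i+\beta_i$, where

$$
\beta_i=c\,2^i\big(e^{-g_m/8}+\ell_i^2\big).
$$

For $\bigcup_{i>m}C_i$, use normalized maximum likelihood [16], and call its normalizing integral $W$. The maximized likelihood of each coordinate is at least one, so their product bounds the supremum over the union. For $i\ge m+2$ we have $z_i\le-15(i-m-1)$. Lemma 2(b) gives

$$
\log W\le\sum_{i>m}2^i\log(1+7e^{z_i})\le2^m\big(2(z_{m+1})_++4.5\big).
$$

Moreover, $z_m-2(z_{m+1})_+\ge5$. This is immediate if $z_{m+1}\le0$. Otherwise the expression equals $g_m-z_{m+1}\ge g_m-g_{m+1}/4\ge10$. Thus $\log W\le\Phi_m-2^{m-1}$.

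Mix these $m+1$ codes with weights proportional to the exponentials of their bounds. We obtain

$$
R_n(\mathcal P,C)\le\log\Big(\sum_{i\le m}e^{\Phi_i+\beta_i}+e^{\Phi_m-2^{m-1}}\Big). \tag{16}
$$

*Part (i).* Take $g_i=20(i+1)$. Then $m\sim\sqrt{(\log n)/20}$. Since $(\log2)/\sqrt{20}>1/7$, the growth claim follows from (15).

Let $\Sigma=\sum_{i\le m}e^{\Phi_i}$ and $w_i=e^{\Phi_i}/\Sigma$. For fixed $i$ we have $w_i\to0$, because $\Phi_{i+1}-\Phi_i\to\infty$. Also $2^me^{-g_m/8}\to0$, and $2^i\ell_i^2\to0$ as $i\to\infty$. Hence $\sum_iw_ie^{\beta_i}\to1$, and (16) gives

$$
R_n(\mathcal P,C)\le\log\Sigma+o(1).
$$

For a matching lower bound, draw an index $\iota$ from $w$, and then draw the parameters of $C_\iota$ uniformly. The chain rule and Lemma 2(a) give

$$
\rho_n\ge H(\iota)-H(\iota\mid X^n)+\sum_iw_i\Phi_i=\log\Sigma-H(\iota\mid X^n).
$$

To estimate $\iota$, inspect one coordinate in each of the $m$ blocks. Select a block for which the sample mean exceeds $m/\sqrt n$ in absolute value. By Chebyshev's inequality, each inactive block passes this test with probability at most $m^{-2}$. The active block fails it with probability at most $m^{-2}+2m/(\ell_m\sqrt n)$, and $\ell_m\sqrt n\ge e^{5m}$.

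The error probability is thus $O(1/m)$. Fano's inequality gives $H(\iota\mid X^n)\to0$, which proves (i).

*Part (ii).* Take $g_i=g=(\log2)/(2\alpha)$, with $\alpha$ small enough that $g\ge20$. Then $g/4\le z_m<5g/4$, so $2^m\asymp n^\alpha$ and $\max_{i\le m}\Phi_i\asymp2^m$. By (16),

$$
R_n(\mathcal P,C)\le\max_{i\le m}\Phi_i+c\,(2^me^{-g/8}+1)+\log(m+1).
$$

Together with (15), this gives $\rho_n\asymp n^\alpha$ and $\limsup R_n(\mathcal P,C)/\rho_n\le1+ce^{-g/8}$. Since $(\log2)/16>1/24$, the claim follows for small $\alpha$. ∎

## 4 Discussion

### 4.1 Direction of the Enlargement

In [17], the family is enlarged along its exponential and mixture curvatures. A general family has no such tensors. In the proof of Theorem 1 their role is played, up to truncation, by $p-\phi$, the negative of the bias of a Bayes estimator.

The resulting sources are very close to $C$. They satisfy $(1-2\sqrt\epsilon)p\le r\le(1+\epsilon)p$, and by (3) their average divergence from $C$ is at most $\epsilon R_n/n$. This agrees with the observation in [6] that only nearby sources matter. Theorem 3 shows that such sources can nevertheless change the leading constant.

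### 4.2 Necessity of the Conditions

**Condition 1 cannot be omitted from the necessity in Theorem 3(i).** Let $C$ consist of the uniform densities on subsets of $[0,1]$ of measure $1/2$. The uniform code gives $R_n(\mathcal P,C)\le n\log2$.

Now choose the subset as a random half of $2M$ equal intervals. The mixture density of $n$ letters is bounded by $2^n$ and tends to one in measure as $M\to\infty$. The mutual information therefore tends to $n\log2$. Hence $R_n(\mathcal P,C)=\rho_n=n\log2$, although $\rho_n$ is not slowly varying.

**Condition 2(b) cannot be omitted from the sufficiency.** Let $\nu$ be uniform on infinite binary sequences. For each $i\ge1$, read the first $2i$ bits as a point of $\mathbb F_{2^i}^2$. Put into $C$ the $2^{i^2}$ densities

$$
\frac{1+\mathbf 1_G}{1+2^{-i}},
$$

where $G$ is the graph of a polynomial over $\mathbb F_{2^i}$ of degree less than $i$. These densities lie in $[1/2,2]$, so Condition 1 holds.

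The redundancy is slowly varying:

- For $2^i>n$, the uniform code has redundancy at most one. Mixing it with the finitely many remaining members gives $\rho_n\le(\log n)^2/\log2+O(1)$.
- Two graphs at level $i$ share fewer than $i$ points, so the corresponding squared Hellinger distance is at least a constant times $2^{-i}$. Apply (9) to the uniform prior on the largest level with $2^i\le n/\log^3n$. This gives $\rho_n\ge i^2\log2-o(1)$.

Thus $\rho_n\sim(\log n)^2/\log2$.

Now fix $n$, take $i\ge n$, and let the source be uniform on a uniformly chosen graph $G$ at level $i$. The ordinates at distinct abscissas are independent and uniform. Hence $D(M_\pi\|\nu^n)\le\binom n2 2^{-i}\,i\log2$. Lemma 1 gives

$$
R_n(\mathcal P,C)\ge n\log\frac2{1+2^{-i}}-\binom n2 2^{-i}\,i\log2 .
$$

Letting $i\to\infty$ gives $R_n(\mathcal P,C)\ge n\log2$. Under Condition 1, slow variation is therefore necessary but not sufficient for $R_n(\mathcal P,C)\sim\rho_n$.

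### 4.3 The Constant Order

Under Conditions 1 and 2, the first-order question is settled by the sequence $\rho_n$ alone. At the constant order we have a sufficient condition for a bounded price, namely $\rho_{2n}-\rho_n=O(1)$, and a sharp necessary bound on growth. We do not characterize the individual families between these two regimes that have a bounded or vanishing price.
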